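# A threshold for the number of follower's solutions in the discrete $(r|p)$-centroid problem in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract** In the discrete $(r|p)$-centroid problem a leader locates $p$ facilities and a follower replies with $r$ facilities. Exact methods bound the leader's market share from above by confining the follower to a family of solutions. We ask which bounds a small family can prove. For Euclidean distances in the plane, the answer is given by the value $V$ of the game in which the players move simultaneously and may randomize. On every such instance, $O(\varepsilon^{-2})$ solutions prove the bound $V+\varepsilon$, whereas the bound $V-\varepsilon$ requires at least $\frac{\varepsilon}{4}\exp(c\varepsilon^4p)$ solutions for an absolute constant $c>0$. The order of the exponent is best possible. As an application, we consider uniformly random instances in a square with $p=r$ above a large constant and below a small fraction of the number of sites. With high probability, these methods need a family exponential in $p$, even with lifted inequalities and a small fixed optimality gap. The threshold fails in dimension three. For arbitrary distances an exponential lower bound holds below $(1-1/e)V$, and this factor is optimal when $r$ is unrestricted.

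**Keywords** Leader–follower problem · Competitive facility location · Constraint generation · Voronoi game · Planar separator

## 1 Introduction

We consider two firms that enter a market one after the other. The leader chooses $p$ sites from a finite set, and the follower, who sees this choice, chooses $r$ sites. Every customer brings his whole demand to the nearest facility, and the leader wins ties. The discrete $(r|p)$-centroid problem asks for the largest market share that the leader can secure.

The model goes back to Hakimi [10] and is $\Sigma_2^P$-hard even for Euclidean distances [9]. It has single-level formulations with constraints for every follower's solution. The iterative methods of Alekseeva et al. [1,2] and the branch-and-cut method of Roboredo and Pessoa [18] keep only a family $F$ of these solutions and enlarge it until the upper bound meets the lower one. The size of $F$ is the bottleneck. For the Euclidean benchmarks with 100 sites, the final families in [1] have between 68 and 378 members when $p=r=5$, and between 345 and 1,503 members when $p=r=10$.

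Two known results concern the size of such families, and they point in opposite directions. For the related model with proportional customer choice, Xiao et al. [19, Theorem 3.5] constructed an example in which all of the exponentially many follower's solutions are needed to reach the exact optimum. On the other hand, Charikar et al. [6] and Bourneuf et al. [3] showed that every election has a $(1/2-\varepsilon)$-dominating set of $O(\varepsilon^{-2})$ candidates. Up to the treatment of ties, this says that for $p=r=1$ a bounded family proves the bound $1/2+\varepsilon$. Neither result tells us, for a given instance, where the cheap bounds end and the expensive ones begin.

In this paper we locate this point for every instance in the Euclidean plane, up to an error that vanishes as $p$ grows. It is the value $V$ of the simultaneous game in mixed strategies.

- A family of size $O(\varepsilon^{-2})$ proves the bound $V+\varepsilon$ (Theorem 1). This part is a direct adaptation of [6].
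- No family smaller than $\frac{\varepsilon}{4}\exp(c\varepsilon^4p)$ proves the bound $V-\varepsilon$ (Theorem 2). This is the main result.
- The order $\varepsilon^4p$ of the exponent cannot be improved (Theorem 3).

Thus, for large $p$, a subexponential family essentially cannot detect the disadvantage of moving first. We then show that this obstacle is present in the random model behind the benchmark class *Euclidean* of [1], provided that $p=r$ is large and is a small fraction of the number of sites (Theorem 4). In contrast to [19], the resulting exponential bound holds for typical instances and for approximate optimality.

The main proof combines nets with planar separators in a Voronoi diagram. Separator arguments of this kind are known from algorithms for a single covering objective [5,13,16]. Here they turn a mixed strategy of the leader into one solution that is almost as good against exponentially many replies at once.

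Section 2 gives the definitions. Sections 3 and 4 treat the bounds above and below $V$. Random instances are studied in Sect. 5, and distances that do not come from the plane in Sect. 6. Section 7 concludes the paper.

## 2 Problem formulation

Let $I$ be a set of $m$ sites, let $J$ be a set of $n$ customers, and let $1\le p,r\le m$. The distance from site $i$ to customer $j$ is $d_{ij}$. Put $d(j,X)=\min_{i\in X}d_{ij}$ and $d(j,\emptyset)=\infty$. The customers have positive weights $w_j$, normalized to sum to 1, and $w(J')$ denotes the weight of a set $J'\subseteq J$. The optimal share of the leader is

$$W^*=\max_{|X|=p}\ \min_{|Y|=r}\ w\{j: d(j,X)\le d(j,Y)\}.$$

We call an instance *planar* if $I$ and $J$ are sets of points in the plane and the distances are Euclidean.

**Definition 1** A *cut* is a real vector $\rho=(\rho_j)_{j\in J}$. For $X\subseteq I$ and a finite nonempty family $F$ of cuts, put

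$$f(X,\rho)=w\{j: d(j,X)\le\rho_j\},\qquad W(F)=\max_{|X|=p}\ \min_{\rho\in F}f(X,\rho).$$

The number $W(F)$ is the optimum of the integer program used in [1,18]. That program opens $p$ sites, assigns each customer to one of them by variables $z_{ij}$, and maximizes $W$ subject to

$$W\le\sum_{j\in J}\ \sum_{i:\,d_{ij}\le\rho_j}w_jz_{ij},\qquad\rho\in F. \tag{1}$$

A follower's solution $Y$ gives the *basic* cut $\rho_j=d(j,Y)$.

The *lifted* inequality of Roboredo and Pessoa [18] is defined by $Y$ and a function $H:Y\to I$. It omits from the basic inequality the terms with $i\in Y$ and $d_{H(i)j}<d_{ij}$. We consider lifted inequalities only when no customer is equidistant from two sites. Then only the site at distance exactly $d(j,Y)$ can be omitted for customer $j$, so a lifted inequality also has the form (1). Every basic or lifted cut $\rho$ built from $Y$ satisfies

$$f(X,\rho)\ge w\{j: d(j,X)<d(j,Y)\}. \tag{2}$$

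A *pool* $\mathscr F$ is any finite nonempty set of cuts. The *basic pool* consists of all basic cuts. The *lifted pool* contains, in addition, the lifted cuts for all $Y$ and all $H$. The next two definitions refer to a fixed pool.

**Definition 2** For a real $t$, let $N(t)$ be the least size of a nonempty family $F\subseteq\mathscr F$ with $W(F)\le t$. If there is no such family, then $N(t)=\infty$.

**Definition 3** The *simultaneous value* is

$$V=\max_\mu\ \min_{\rho\in\mathscr F}\ \mathbb E_{X\sim\mu}f(X,\rho)=\min_\nu\ \max_{|X|=p}\ \mathbb E_{\rho\sim\nu}f(X,\rho), \tag{3}$$

where $\mu$ ranges over distributions on $p$-subsets of $I$, and $\nu$ over distributions on $\mathscr F$.

The equality in (3) is the minimax theorem. For the basic and lifted pools we have $W(\mathscr F)=W^*\le V$.

The method of [1] with relative gap $\varepsilon\ge0$ stops only when $W(F)\le(1+\varepsilon)W'$ for a lower bound $W'\le W^*$. It adds one cut per iteration. Hence the number of iterations plus the size of the initial family is at least $N((1+\varepsilon)W^*)$, whatever heuristics are used. The same number of cuts is needed by any branch-and-cut method that derives its upper bound from program (1) with the cuts it has generated.

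## 3 Bounds above the simultaneous value

The following proof is the sampling argument of Charikar et al. [6] written for cuts. See also [4] for its extension to stable lotteries.

**Theorem 1** *For every distance matrix, every pool and every $\varepsilon>0$, we have $N(V+\varepsilon)\le\lceil2/\varepsilon^2\rceil$.*

*Proof* Let $k=\lceil2/\varepsilon^2\rceil$. Draw $\rho^1,\dots,\rho^k$ independently from an optimal distribution $\nu$ in (3), and put

$$\delta_j=\sup_t\Big|\tfrac1k\,|\{l:\rho^l_j\ge t\}|-\Pr_\nu[\rho_j\ge t]\Big|.$$

The Dvoretzky–Kiefer–Wolfowitz inequality [14] states that $\Pr[\delta_j>x]\le2\exp(-2kx^2)$ for $x>0$. Hence $\mathbb E\delta_j\le\sqrt{\pi/(2k)}\le\varepsilon$, and some sample has $\sum_jw_j\delta_j\le\varepsilon$. For this sample and every $p$-set $X$,

$$\min_l f(X,\rho^l)\le\frac1k\sum_l f(X,\rho^l)\le\mathbb E_\nu f(X,\rho)+\sum_jw_j\delta_j\le V+\varepsilon.\qquad\square$$

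## 4 Bounds below the simultaneous value

A solution drawn from an optimal mixed strategy of the leader is good against each cut on average. It may still be bad against one of two given cuts every time. To remove such fluctuations, we split the market into many regions and make an independent draw in each of them.

### 4.1 Decomposition of the market

We need two known facts, in which the implied constants are absolute.

*Nets for disks* [15,17]. For every probability measure $\sigma$ on a finite set $I\subset\mathbb R^2$ and every $p\ge1$, there is a nonempty set $R\subseteq I$ of size $O(p)$ such that every open disk disjoint from $R$ has measure at most $1/p$. This form follows from the usual unweighted one by replacing each point with a suitable number of nearby copies.

*Planar separators* [12, Theorem 2]. Let a planar graph have $M$ vertices with nonnegative weights of total at most 1, and let $\delta>0$. Then one can delete $O(\sqrt{M/\delta})$ vertices so that each remaining component has weight at most $\delta$.

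In the next lemma, the regions are separated by opening a set $S$ of few sites and giving up a set $D$ of small measure.

**Lemma 1** *There is an absolute constant $C_0$ with the following property. For every planar instance, every probability measure $\sigma$ on $I$ and every $\eta\in(0,1)$, there are sets $S,D\subseteq I$, pairwise disjoint sets $I_1,\dots,I_L\subseteq I$ and pairwise disjoint sets $J_1,\dots,J_L\subseteq J$ such that*

(a) *$|S|\le\eta p$, $\ \sigma(D)\le\eta$, and $w(J_l)\le C_0/(\eta^2p)$ for all $l$;*

(b) *if $i\notin D$ and $d_{ij}<d(j,S)$, then $i\in I_l$ and $j\in J_l$ for some $l$.*

*Proof* Take a net $R$ as above and a square $Q$ that contains $I\cup J$ in its interior. Intersect the Voronoi cells of $R$ with $Q$ and triangulate the resulting convex polygons by diagonals. This divides $Q$ into $O(p)$ closed triangles. Each triangle $\Delta$ lies in the cell of a site $v(\Delta)\in R$. Put

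$$K(\Delta)=\{i\in I: d(q,i)<d(q,v(\Delta))\text{ for some }q\in\Delta\}.$$

The function $d(q,i)^2-d(q,v(\Delta))^2$ is affine in $q$. If it is negative somewhere in $\Delta$, it is negative at a vertex. So $K(\Delta)$ is covered by three open disks disjoint from $R$, and $\sigma(K(\Delta))\le3/p$.

Join two triangles if they share a segment. The resulting graph is planar. Assign the weight of each customer to one triangle that contains him. If $C_0$ is large enough, the separator theorem gives a set $T$ of at most $\eta p/3$ triangles whose deletion leaves components of weight at most $C_0/(\eta^2p)$. Number these components $1,\dots,L$ and put

$$S=\{v(\Delta):\Delta\in T\},\qquad D=\bigcup_{\Delta\in T}K(\Delta),\qquad Z=\bigcup_{\Delta\in T}\Delta.$$

Let $q\notin Z$ be an interior point of $Q$. The triangles containing $q$ are not in $T$, and they induce a connected subgraph, as one sees by walking around $q$. Label $q$ with the number of their component. All points close enough to $q$ lie only in these triangles, so the label is locally constant. Let $I_l$ and $J_l$ be the sets of sites and customers with label $l$. Then (a) holds.

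Now let $i\notin D$ and $d_{ij}<d(j,S)$. If the segment from $j$ to $i$ contained a point $q$ of a triangle $\Delta\in T$, we would have

$$d(j,S)\le d(j,q)+d(q,v(\Delta))\le d(j,q)+d(q,i)=d_{ij},$$

a contradiction. So the segment avoids $Z$, and its ends have the same label. $\square$

### 4.2 The lower bound

**Theorem 2** *There is an absolute constant $c>0$ such that for every planar instance, every pool and every $\varepsilon\in(0,1)$,*

$$N(V-\varepsilon)\ge\frac\varepsilon4\exp(c\,\varepsilon^4p).$$

*Proof* Put $\eta=\varepsilon/4$. Let $\mu$ be optimal in (3) and let $X\sim\mu$. Denote by $a_X(j)$ the site of $X$ nearest to $j$, with ties broken in a fixed order. Apply Lemma 1 to the expected load

$$\sigma(i)=\sum_jw_j\Pr[a_X(j)=i].$$

Let $X_1,\dots,X_L$ be independent random sets, each empty with probability $2\eta$ and drawn from $\mu$ otherwise. Put

$$X'=S\cup\bigcup_l(X_l\cap I_l).$$

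The sets $I_l$ are disjoint, so $\sum_l|X_l\cap I_l|$ has expectation at most $(1-2\eta)p$. By Markov's inequality, it exceeds $(1-\eta)p$ with probability at most $(1-2\eta)/(1-\eta)\le1-\eta$. Hence

$$\Pr[\,|X'|\le p\,]\ge\eta. \tag{4}$$

Fix a cut $\rho\in\mathscr F$. Let $J_0=\{j:d(j,S)\le\rho_j\}$ and

$$\xi_l(A)=w\{j\in J_l\setminus J_0: d(j,A\cap I_l)\le\rho_j\},\qquad A\subseteq I.$$

Then $f(X',\rho)\ge\xi$, where $\xi=w(J_0)+\sum_l\xi_l(X_l)$.

Consider a customer $j\notin J_0$ with $d(j,X)\le\rho_j$. The site $a_X(j)$ is strictly closer to him than $S$. By Lemma 1(b), either $a_X(j)\in D$ or $j$ is counted in some $\xi_l(X)$. Taking expectations, we get

$$V\le\mathbb Ef(X,\rho)\le w(J_0)+\sum_l\mathbb E\xi_l(X)+\sigma(D).$$

Since $\mathbb E\xi_l(X_l)=(1-2\eta)\mathbb E\xi_l(X)$, it follows that $\mathbb E\xi\ge(1-2\eta)(V-\eta)\ge V-3\eta$.

The variables $\xi_l(X_l)$ are independent and lie in $[0,w(J_l)]$. Moreover, $\sum_lw(J_l)^2\le C_0/(\eta^2p)$. Hoeffding's inequality gives

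$$\Pr[f(X',\rho)\le V-4\eta]\le\exp(-2\eta^4p/C_0)=\exp(-c\,\varepsilon^4p), \tag{5}$$

where $c=1/(128C_0)$.

Suppose that $|F|<\eta\exp(c\varepsilon^4p)$. By (4) and (5), some outcome has $|X'|\le p$ and $f(X',\rho)>V-\varepsilon$ for all $\rho\in F$. Adding sites does not decrease $f$, so $W(F)>V-\varepsilon$. $\square$

Theorems 1 and 2 together describe the best bound that $k$ cuts can give on a planar instance:

$$V-O\!\left(\Big(\frac{\log(2kp)}{p}\Big)^{1/4}\right)\le\min_{1\le|F|\le k}W(F)\le V+\sqrt{\frac2k}.$$

So this bound is $V+o(1)$ throughout the range in which $k\to\infty$ and $\log k=o(p)$. The error terms do not depend on $m$, $n$, $r$ or the weights.

**Corollary 1** *For every planar instance with $p=r$ and every $\varepsilon\in(0,1)$, the basic pool satisfies $N(1/2-\varepsilon)\ge\frac\varepsilon4\exp(c\varepsilon^4p)$.*

*Proof* If $X$ and $Y$ are independent and have the same distribution, then $\Pr[d(j,X)\le d(j,Y)]\ge1/2$ for each $j$. Hence $V\ge1/2$ by (3), and Theorem 2 applies. $\square$

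### 4.3 Tightness of the exponent

**Theorem 3** *There is an absolute constant $C$ such that for every $\varepsilon\in(0,1/72]$ there are planar instances with arbitrarily large $p=r$ whose basic pool satisfies $N(V-\varepsilon)\le\exp(C\varepsilon^4p)$.*

*Proof* Let $b$ be the largest even integer not exceeding $1/(36\varepsilon)$, so that $b\ge1/(72\varepsilon)$. Let $\ell\ge1/\varepsilon$ be a large multiple of $b^2$. Put $I=\{1,\dots,\ell\}^2$, $m=\ell^2$ and $p=r=m/2$.

For each site $u$ and each of the four axis-parallel unit vectors $\omega$, place a customer of weight $1/(4m)$ at $u+\omega/4$. His nearest site is $u$. His second nearest site is $u+\omega$ whenever this point is in $I$. The customers with $u+\omega\notin I$ have total weight $1/\ell$.

Let $\chi:I\to\{-1,1\}$ be the chessboard coloring, and let $X$ be a uniformly random color class. A customer with $u+\omega\in I$ is lost to $Y$ only if $u\in Y\setminus X$. Since $\mathbb E|Y\setminus X|=m/4$, we have $V\ge3/4-1/\ell\ge3/4-\varepsilon$. It remains to find a small family in which every $X$ has a reply that captures at least $1/4+2\varepsilon$.

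Divide $I$ into blocks of size $b\times b$. For a vector $h$ that gives each block $B$ a sign $h_B$, let $Y_h$ contain the sites of color $-h_B$ in each block $B$. Then $|Y_h|=r$.

Fix a $p$-set $X$. Put $\psi(u)=\chi(u)$ for $u\in X$ and $\psi(u)=-\chi(u)$ otherwise, and let

$$M_B=\sum_{u\in B}\psi(u)=-2\sum_{u\in B\setminus X}\chi(u).$$

The reply $Y_h$ captures the four customers around each site of $Y_h\setminus X$. Their total weight is

$$\frac1m\sum_B\sum_{u\in B\setminus X}\frac{1-h_B\chi(u)}2=\frac14+\frac1{4m}\sum_Bh_BM_B. \tag{6}$$

Let $k_0$ be the number of grid edges with no end in $X$, and $k_1$ the number with both ends in $X$.

*Case 1: $k_0\ge8\varepsilon m$.* Choose a constant vector $h$ with $\sum_Bh_BM_B\ge0$. Then $Y_h$ is a color class. Each edge with no end in $X$ has one end $v\in Y_h$ and one end $u\notin Y_h$. The customer at $u+(v-u)/4$ is captured and is not counted in (6). So $Y_h$ captures at least $1/4+k_0/(4m)\ge1/4+2\varepsilon$.

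*Case 2: $k_0<8\varepsilon m$.* Comparing the sums of degrees over $X$ and over its complement gives $2k_1-2k_0\le4\ell$. Therefore $k_0+k_1\le18\varepsilon m$. The edges counted by $k_0+k_1$ are exactly those along which $\psi$ changes sign.

In a block $B$, the rarer sign of $\psi$ occurs $t=(b^2-|M_B|)/2$ times. Join each ordered pair of sites of $B$ by the path that runs first along a row and then along a column. At least $2t(b^2-t)\ge tb^2$ of these paths contain a sign change, and each edge lies on at most $b^3/2$ paths. So $B$ contains at least $2t/b$ edges with a sign change. Summing over the blocks, we obtain

$$\sum_B|M_B|\ge m-18\varepsilon bm\ge m/2.$$

Divide the blocks into $m/b^4$ groups of $b^2$ blocks, and choose $h$ uniformly at random. For one group, let $\zeta=\sum h_BM_B$, with the sum taken over that group. The variable $\zeta$ is symmetric and satisfies

$$\mathbb E\zeta^4\le3(\mathbb E\zeta^2)^2,\qquad(\mathbb E\zeta^2)^{1/2}\ge\frac1b\sum|M_B|.$$

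By the Paley–Zygmund inequality, $\zeta\ge\frac1{2b}\sum|M_B|$ with probability at least $3/32>1/11$. This happens in all groups at once with probability at least $11^{-m/b^4}$. In that event, (6) is at least $1/4+1/(16b)\ge1/4+2\varepsilon$.

Let $F$ consist of the cuts of the two color classes and of $m\cdot11^{m/b^4}$ independent random sets $Y_h$. A fixed $X$ has no suitable reply in $F$ with probability at most $e^{-m}$, and there are at most $2^m$ sets $X$. So some such family has $W(F)\le3/4-2\varepsilon\le V-\varepsilon$. For large $\ell$, its size is at most $\exp(3m/b^4)\le\exp(6\cdot72^4\varepsilon^4p)$. $\square$

## 5 Random Euclidean instances

Theorem 2 obstructs an exact method when $W^*$ is well below $V$. We now establish such a gap for the model behind the class *Euclidean* in [1]. Here $I=J$ consists of $m$ independent uniform points of a square $Q$. Before normalization, the weights are either all equal to 1, or uniform on $(0,200)$ and independent of each other and of the points. Almost surely no customer is equidistant from two sites.

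Scale $Q$ to have area $p$, and let $\lambda$ be the uniform probability measure on $Q$. We use the following theorem of Cheong et al. [8] on the one-round Voronoi game. There is a constant $\gamma\in(0,1/2)$ such that, for all large $p$ and every $p$-set $X\subset Q$, some $p$-set $Y\subset Q$ satisfies

$$\lambda\{q:d(q,Y)<d(q,X)\}\ge1/2+\gamma. \tag{7}$$

To move continuous solutions to the random sites, we need customers to be won with a margin. Put $\eta=\gamma/16$ and $\Lambda=1+2/\sqrt\eta$. Fix $s\in(0,1)$ so small that

$$2\pi\Lambda^2s\le\eta,\qquad2\pi s+s^{1/4}\le\eta.$$

Put $\tau=\sqrt{\Lambda^2+s^3}-\Lambda$, and note that $0<\tau\le s^{3/2}/2$. All these numbers are absolute constants. For finite sets $A,B\subset\mathbb R^2$, define

$$g(A,B)=\lambda\{q: d(q,A)+\tau\le d(q,B)\ \text{ or }\ d(q,B)\ge\Lambda\}.$$

**Lemma 2** *Let $X$ and $Y$ be $p$-subsets of $Q$.*

(a) *There is a set $A\subset\mathbb R^2$ with $|A|\le p$ and $g(A,X)\ge\lambda\{q:d(q,Y)<d(q,X)\}-\eta$.*

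(b) *If $\omega$ is a uniformly random unit vector, then $\mathbb Eg(X+s\omega,Y)+\mathbb Eg(Y+s\omega,X)\ge1-\eta$.*

*Proof* (a) For $y\in Y\setminus X$, let

$$P_y=\{q\in\mathbb R^2:d(q,y)<d(q,X),\ d(q,y)\le\Lambda\}.$$

This set is convex and contains $y$. Every point with $d(q,Y)<d(q,X)<\Lambda$ lies in some $P_y$. We shall find a point $a_y$ such that

$$d(q,a_y)\le\Lambda,\qquad d(q,X)^2-d(q,a_y)^2\ge s^3 \tag{8}$$

on all of $P_y$ except for a set of area at most $2\pi\Lambda^2s\le\eta$. Conditions (8) imply $d(q,a_y)+\tau\le d(q,X)$. The exceptional sets have total area at most $\eta p$, so the points $a_y$ form the required set $A$.

If $d(y,X)\ge s$, take $a_y=y$. For each $x\in X$, the affine function $d(q,x)^2-d(q,y)^2$ is positive on $P_y$ and is at least $s^2$ at $y$. So it is at least $s^3$ on the set $sy+(1-s)P_y\subseteq P_y$. The rest of $P_y$ has area at most $2\pi\Lambda^2s$.

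If $d(y,x)<s$ for some $x\in X$, let $u=(y-x)/|y-x|$ and take $a_y=y+su$. On $P_y$ we have $\langle q-y,u\rangle>-s/2$. If $q\in P_y$ and $\langle q-y,u\rangle\ge s$, then $d(q,a_y)^2\le d(q,y)^2-s^2$, which gives (8). The rest of $P_y$ lies in a strip of width $3s/2$ and has area at most $3\Lambda s\le2\pi\Lambda^2s$.

(b) The points within distance $\sqrt s$ of $X\cup Y$ have measure at most $2\pi s$. Let $q$ be any other point of $Q$, and put $t=(d(q,X)-d(q,Y))/s$. Let $x\in X$ be nearest to $q$, and let $\varphi$ be the angle between $\omega$ and $q-x$. Then

$$d(q,x+s\omega)+\tau\le d(q,x)-s\cos\varphi+\frac{s^2}{2d(q,x)}+\tau\le d(q,X)-s\cos\varphi+s^{3/2}.$$

So $q$ is counted in $g(X+s\omega,Y)$ with probability at least $\Pr[\cos\varphi\ge t+\sqrt s]$. In the same way, it is counted in $g(Y+s\omega,X)$ with probability at least

$$\Pr[\cos\varphi\ge-t+\sqrt s]=\Pr[\cos\varphi\le t-\sqrt s].$$

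The cosine of a uniform angle falls in a given interval of length $2\sqrt s$ with probability at most $\arccos(1-2\sqrt s)/\pi\le s^{1/4}$. Thus the two probabilities sum to at least $1-s^{1/4}$. Integration over $q$ completes the proof. $\square$

**Lemma 3** *There are absolute constants $c',C'>0$ such that, if $C'\le p\le m/C'$, the random instance has the following property with probability at least $1-e^{-c'm}$. For every $A\subset\mathbb R^2$ with $|A|\le p$, there is a random $p$-set $\widehat A\subseteq I$ such that*

$$\mathbb E\,w\{j:d(j,\widehat A)<d(j,B)\}\ge g(A,B)-3\eta\quad\text{for all nonempty }B\subseteq I.$$

*Proof* Divide $Q$ into equal square cells with side between $\tau/10$ and $\tau/5$. There are at most $100p/\tau^2$ cells, and their diameter is less than $\tau/3$. Put $\theta=\eta\tau^2/(100\pi(\Lambda+1)^2)$.

For a union $U$ of cells, let $w(U)$ be the weight of the customers in $U$. Scale the raw weights $\tilde w_j$ to lie in $[0,1]$ with mean at least $1/2$. The event $w(U)>\lambda(U)+\theta$ means that

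$$\sum_j\tilde w_j\big(\mathbf 1_U(j)-\lambda(U)-\theta\big)>0.$$

By Hoeffding's inequality, its probability is at most $\exp(-\theta^2m/8)$. There are at most $2^{100p/\tau^2}$ unions, and they are closed under complement. So, for suitable $c'$ and $C'$, with probability at least $1-e^{-c'm}$ we have $|w(U)-\lambda(U)|\le\theta$ for all $U$.

Assume this event. Then at most $100\theta p/\tau^2$ cells contain no site. The set $E$ of points of $Q$ within distance $\Lambda$ of these empty cells therefore has $\lambda(E)\le\eta$.

Replace each point of $A$ by its projection onto $Q$, which increases no distance to a point of $Q$. Add a grid of at most $\eta p$ points of $Q$ that comes within $\Lambda-1$ of every point of $Q$. Such a grid exists when $\eta p\ge1$. Call the resulting set $A^+$. Choose one site in every nonempty cell that meets $A^+$, and let $A'$ be the set of chosen sites. Then $|A'|\le(1+\eta)p$.

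Let $q\notin E$ be counted in $g(A,B)$. There is a point $a\in A^+$ with $d(q,a)\le\Lambda$ and $d(q,a)+\tau\le d(q,B)$: we use the grid if $d(q,B)\ge\Lambda$, and the projection of $A$ otherwise. The cell of $a$ is nonempty because $q\notin E$. Hence every customer $j$ in the cell of $q$ satisfies

$$d(j,A')<d(q,a)+2\tau/3\le d(q,B)-\tau/3<d(j,B).$$

The cells containing such points $q$ have measure at least $g(A,B)-\eta$, and so they have weight at least $g(A,B)-2\eta$.

If $|A'|\le p$, let $\widehat A$ be any $p$-set containing $A'$. Otherwise, let $\widehat A$ be a uniformly random $p$-subset of $A'$. Each site of $A'$ is retained with probability at least $1-\eta$, which gives the claim. $\square$

**Theorem 4** *There are absolute constants $\varepsilon_0,c_1,C_1>0$ such that the following holds. If $C_1\le p=r\le m/C_1$, then with probability at least $1-e^{-c_1m}$ the lifted pool of the random Euclidean instance satisfies*

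$$N\big((1+\varepsilon_0)W^*\big)\ge e^{c_1p}.$$

*Proof* Assume the property in Lemma 3. Let $X$ be any leader's solution. By (7), Lemma 2(a) and Lemma 3, some follower's solution captures at least $1/2+\gamma-4\eta$ from $X$. Hence

$$W^*\le1/2-\gamma+4\eta.$$

Next, draw a cut $\rho$ from an optimal distribution $\nu$ in (3), and let $Y$ be a follower's solution from which $\rho$ is built. Let $X$ be an independent copy of $Y$, let $\omega$ be an independent uniform unit vector, and put $A=X+s\omega$. The set $\widehat A$ is independent of $\rho$. By (2), Lemma 3 and Lemma 2(b),

$$V\ge\mathbb Ef(\widehat A,\rho)\ge\mathbb Eg(X+s\omega,Y)-3\eta\ge\frac{1-\eta}2-3\eta\ge\frac12-4\eta.$$

Thus $V-W^*\ge\gamma-8\eta=\gamma/2$. Put $\varepsilon_0=\gamma/2$. Since $W^*\le1/2$, we have $(1+\varepsilon_0)W^*\le V-\gamma/4$. Theorem 2 with $\varepsilon=\gamma/4$ gives the result for large $C_1$ and small $c_1$. $\square$

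In particular, let $p=r=\lfloor\alpha m\rfloor$ for a fixed $\alpha\in(0,1/C_1]$. The basic pool has at most $2^m$ cuts. So, with high probability, the smallest family that proves optimality has size $2^{\Theta(m)}$. This remains true for the best choice of the functions $H$ and for every relative gap up to $\varepsilon_0$.

## 6 Other distance matrices

Theorem 2 does not extend to three dimensions.

**Theorem 5** *For every $p$ there is an instance with $r=p$ and Euclidean distances in $\mathbb R^3$ whose basic pool satisfies $V\ge3/4$ and $N(5/8)\le2$.*

*Proof* The sites form two sets, $A=\{a_i=(i,0,1)\}$ and $B=\{b_l=(0,l,-1)\}$, where $1\le i,l\le p$. For each pair $(i,l)$, place two customers at the points $(i,l,t)$ with $l^2-i^2-4t=\pm1/2$. All weights are equal.

The squared distances from such a customer to $a_i$ and $b_l$ differ by $\pm1/2$. Replacing $a_i$ or $b_l$ by another site of the same set adds at least 1 to the squared distance. So one of the two customers ranks $a_i$ first and $b_l$ second, and the other ranks $b_l$ first and $a_i$ second.

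Let $X$ be $A$ or $B$ with equal probability. A customer is lost to $Y$ only if his first choice is in $Y\setminus X$. Each site is the first choice of customers of total weight $1/(2p)$, and $\mathbb E|Y\setminus X|=p/2$. Hence $V\ge3/4$.

Now let $F$ consist of the cuts of $A$ and $B$, and let $X$ be any $p$-set. By symmetry, assume that $x=|X\cap A|/p\le1/2$. Against $A$, the leader keeps

$$\tfrac12x+\tfrac12\big(1-x(1-x)\big)=\tfrac12(1+x^2)\le\tfrac58.\qquad\square$$

A weaker form of Theorem 2 holds without any geometry. Its proof uses the standard randomized rounding for maximum coverage together with concentration, an approach applied to a constant number of objectives in [7]. To handle exponentially many, we use the following special case of the theorem of Jiang et al. [11] on approximately stable committees. For every distance matrix and every integer $k\ge1$, there is a set $S\subseteq I$ with $|S|\le k$ and

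$$w\{j:d_{ij}<d(j,S)\}\le32/k\quad\text{for all }i\in I. \tag{9}$$

**Theorem 6** (a) *For every distance matrix, every pool, every $\varepsilon\in(0,1)$ and $p\ge2/\varepsilon$,*

$$N\big((1-1/e)V-\varepsilon\big)\ge\exp(2^{-15}\varepsilon^4p).$$

(b) *For every $\beta>1-1/e$ there are $\varepsilon>0$ and $k$ such that, for every $p$, some instance with a suitable $r$ has $N(\beta V-\varepsilon)\le k$ for the basic pool.*

*Proof* (a) Take $S$ from (9) with $k=\lfloor\varepsilon p/2\rfloor\ge\varepsilon p/4$. Let $\mu$ be optimal in (3), and put $x_i=\Pr_\mu[i\in X]$. Let $X'$ consist of $S$ and of $p-k$ sites drawn independently with probabilities $x_i/p$.

Fix a cut $\rho\in\mathscr F$ and put $\pi_j=\Pr_\mu[d(j,X)\le\rho_j]$. Each draw is within $\rho_j$ of customer $j$ with probability at least $\pi_j/p$. Hence

$$\Pr[d(j,X')\le\rho_j]\ge1-e^{-(1-\varepsilon/2)\pi_j}\ge(1-1/e)(1-\varepsilon/2)\pi_j,$$

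and $\mathbb Ef(X',\rho)\ge(1-1/e)V-\varepsilon/2$.

By (9), changing one draw changes $f(X',\rho)$ by at most $128/(\varepsilon p)$. McDiarmid's inequality shows that $f(X',\rho)\le(1-1/e)V-\varepsilon$ with probability at most $\exp(-2^{-15}\varepsilon^4p)$. The union bound over $F$ finishes the proof.

(b) Choose $k\ge2$ with $\beta(1-1/k)>1-1/e$. Take $k$ disjoint classes of $p$ sites each, and $n$ customers of equal weight in $k$ equal groups. A customer of group $l$ selects one site from each class other than class $l$, and all selections occur equally often in the group. Each customer also has a private site outside the classes. He is at distance 1 from his private site, at distance 2 from his selected sites, and at distance 3 from all others. Thus $m=n+kp$. Put $r=m-n/k$.

Every follower's solution misses at least $n/k-kp$ private sites. If the leader opens a uniformly random class, he keeps the owner of each of these sites with probability at least $1-1/k$. Therefore

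$$V\ge(1-1/k)(1/k-kp/n).$$

Let $Y_l$ contain all sites except the private sites of group $l$, and let $F$ consist of the cuts of $Y_1,\dots,Y_k$. Suppose that $X$ contains the fraction $x_i$ of class $i$, so that $\sum_ix_i\le1$. Let $x_l$ be the largest fraction. Then $\prod_{i\ne l}(1-x_i)\ge1/e$. This is clear if $x_l=1$, and otherwise it follows from $1-x_i\ge\exp(-x_i/(1-x_l))$.

Against $Y_l$, the leader keeps at most $p$ customers through private sites. Any other customer he keeps belongs to group $l$ and has a selected site in $X$. Hence

$$W(F)\le(1-1/e)/k+p/n.$$

For large $n$, the claim holds with $\varepsilon=\big(\beta(1-1/k)-(1-1/e)\big)/(2k)$. $\square$

## 7 Conclusions

For planar instances with many leader's facilities, the simultaneous value separates the upper bounds that a few follower's solutions can prove from those that need exponentially many. On random Euclidean instances with large $p=r$ and small $p/m$, the optimum lies on the expensive side with high probability. Better heuristics for choosing the family, or the alternative sites in the lifted inequalities, cannot change this.

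Our constants are far from practical. The results describe the growth of the family and give no numerical prediction for 100 sites. Theorem 4 also does not reach the case $p=r\approx m/3$, which the experiments in [1] suggest is the hardest. By Theorem 2, an exponential lower bound there would follow from any constant gap between $V$ and $W^*$. It would be interesting to know for which ratios $p/m$ such a gap exists.

## References

1. Alekseeva, E., Kochetov, Y., Plyasunov, A.: An exact method for the discrete $(r|p)$-centroid problem. J. Glob. Optim. **63**, 445–460 (2015)
2. Alekseeva, E., Kochetova, N., Kochetov, Y., Plyasunov, A.: Heuristic and exact methods for the discrete $(r|p)$-centroid problem. LNCS 6022, pp. 11–22 (2010)
3. Bourneuf, R., Charbit, P., Thomassé, S.: A dense neighborhood lemma: applications of partial concept classes to domination and chromatic number. In: Proc. FOCS, pp. 1–37 (2025)
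4. Cai, Z., Gao, D.D., Ramakrishnan, P., Wang, K.: Distortion of metric voting with bounded randomness. arXiv:2602.08871 (2026)
5. Chaplick, S., De, M., Ravsky, A., Spoerhase, J.: Approximation schemes for geometric coverage problems. arXiv:1607.06665 (2016)
6. Charikar, M., Ramakrishnan, P., Wang, K.: Approximately dominating sets in elections. In: Proc. SODA, pp. 1747–1760 (2026)
7. Chekuri, C., Vondrák, J., Zenklusen, R.: Dependent randomized rounding via exchange properties of combinatorial structures. In: Proc. FOCS, pp. 575–584 (2010)
8. Cheong, O., Har-Peled, S., Linial, N., Matoušek, J.: The one-round Voronoi game. Discrete Comput. Geom. **31**(1), 125–138 (2004)
9. Davydov, I., Kochetov, Y., Plyasunov, A.: On the complexity of the $(r|p)$-centroid problem in the plane. TOP (2013). doi:10.1007/s11750-013-0275-y
10. Hakimi, S.L.: Locations with spatial interactions: competitive locations and games. In: Mirchandani, P.B., Francis, R.L. (eds.) Discrete Location Theory, pp. 439–478. Wiley, New York (1990)
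11. Jiang, Z., Munagala, K., Wang, K.: Approximately stable committee selection. In: Proc. STOC, pp. 463–472 (2020)
12. Lipton, R.J., Tarjan, R.E.: Applications of a planar separator theorem. SIAM J. Comput. **9**(3), 615–627 (1980)
13. Marx, D., Pilipczuk, M.: Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. arXiv:1504.05476 (2015)
14. Massart, P.: The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. **18**(3), 1269–1283 (1990)
15. Matoušek, J., Seidel, R., Welzl, E.: How to net a lot with little: small $\varepsilon$-nets for disks and halfspaces. In: Proc. SoCG, pp. 16–22 (1990)
16. Mustafa, N.H., Raman, R., Ray, S.: QPTAS for geometric set-cover problems via optimal separators. arXiv:1403.0835 (2014)
17. Pyrga, E., Ray, S.: New existence proofs for $\varepsilon$-nets. In: Proc. SoCG, pp. 199–207 (2008)
18. Roboredo, M.C., Pessoa, A.A.: A branch-and-cut algorithm for the discrete $(r|p)$-centroid problem. Eur. J. Oper. Res. **224**(1), 101–109 (2013)
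19. Xiao, Z., Lv, W., Chen, W.-K., Dai, Y.-H.: An efficient delayed variable-and-constraint generation framework for the sequential competitive facility location problem. arXiv:2612.08849 (2026)
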